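# Two Balls in an Urn: Short Proofs for the Complexity of Limited Memory Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mauá, de Campos and Zaffalon proved that solving a limited memory influence diagram is NP-hard for singly connected diagrams of treewidth two with three states per variable, and that it admits a fully polynomial time approximation scheme whenever treewidth and number of states are bounded. We give a simpler proof of this result. Hardness follows from a game with two balls whose expected utility is exactly a quadratic function of a subset sum, so no irrational numbers, rounding or analytic estimates are needed. The approximation guarantee follows from one short lemma, which also proves their exact algorithm correct. We include a short proof that the bound on the number of states is necessary.

## 1 Introduction

Limited memory influence diagrams (LIMIDs) [10] describe decision problems in which each decision may depend only on a prescribed set of observations. Solving a LIMID means choosing a rule for every decision so that expected utility is as large as possible.

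The main theoretical result of Mauá, de Campos and Zaffalon [12] settles the complexity of this task when the treewidth and the number of states per variable are bounded. The decision problem is NP-complete even for singly connected diagrams of treewidth two with at most three states per variable [12, Theorem 4]. Nevertheless, there is a fully polynomial time approximation scheme (FPTAS) [12, Theorem 31]. Two further theorems complete the picture: their algorithm LVE is exact [12, Theorem 19], and approximation is hard when the number of states is unbounded [12, Theorem 6].

The original hardness proof encodes the numbers of a partition instance as exponents, because probabilities multiply along a chain. The resulting probabilities are irrational, and most of the proof shows that they can be rounded safely. We encode the numbers as the weights of an average. The probability that a ball is black is then a normalized subset sum $q$, and two independent balls differ in colour with probability $2q(1-q)$. This is largest when $q=1/2$, and tracking the two balls takes only three states.

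The original analysis of the algorithms develops an ordered valuation algebra and a calculus of coverings. We follow a single number, the best expected utility still attainable, and ask how much one step can lower it. The new reduction is our main contribution. The algorithms are those of [12], and only their analysis is shortened.

Section 2 defines LIMIDs and proves hardness. Sections 3 and 4 treat the exact algorithm and the FPTAS. Section 5 compares our arguments with earlier ones, and Section 6 concludes. The appendix contains the proof of inapproximability and two additional results.

## 2 Limited Memory Influence Diagrams

A LIMID $\mathcal L$ is a directed acyclic graph whose $m$ nodes are divided into *chance* variables $\mathcal C$, *decision* variables $\mathcal D$ and childless *value* variables $\mathcal V$. Each $X\in\mathcal C\cup\mathcal D$ has an explicitly listed finite set of states $\Omega_X$. A chance variable $C$ carries a table $p_C$ of rational probabilities conditional on its parents. A value variable $V$ carries a table $u_V$ of rational utilities, indexed by the configurations of its parents. As in [12], utilities lie in $[0,1]$. For exact questions this is only a normalization, obtained by an increasing affine map.

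A *policy* for a decision $D$ assigns a state of $D$ to every configuration of its parents. We regard it as a conditional probability table $p_D$ with entries 0 and 1. A *strategy* $s$ consists of one policy for each decision, and its expected utility is

$$
\mathrm E_s=\sum_{\mathcal C\cup\mathcal D}\Big(\prod_{X\in\mathcal C\cup\mathcal D}p_X\Big)\Big(\sum_{V\in\mathcal V}u_V\Big),
$$

where the outer sum runs over the configurations of $\mathcal C\cup\mathcal D$. We write $\mathrm{MEU}=\max_s \mathrm E_s$.

A LIMID is *singly connected* if its underlying undirected graph has no cycle. Its *treewidth* is that of its moral graph, the undirected graph in which each node together with its parents is made a clique.

**Example 1.** An urn holds two white balls, and $n$ players act in turn without observing anything. Player $i$ names a colour $d_i\in\{0,1\}$, where 0 is white and 1 is black. Each ball is then repainted in that colour with probability $t_i$, and is otherwise left alone. All $2n$ coin tosses are independent. The players win if the balls end with different colours.

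Let $X_i\in\{0,1,2\}$ be the number of black balls after turn $i$, so that $X_0=0$. Since the balls are treated alike, the law of $X_i$ given the past depends only on $X_{i-1}$ and $d_i$. With $t=t_i$, rows indexed by $X_{i-1}$ and columns by $X_i$, the tables for $d_i=0$ and $d_i=1$ are

$$
\begin{pmatrix}1&0&0\\ t&1-t&0\\ t^2&2t(1-t)&(1-t)^2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}(1-t)^2&2t(1-t)&t^2\\ 0&1-t&t\\ 0&0&1\end{pmatrix}.
$$

The game is therefore the LIMID

$$
\begin{array}{ccccccccccc}
 & & D_1 & & D_2 & & & & D_n & & \\
 & & \downarrow & & \downarrow & & & & \downarrow & & \\
X_0&\to&X_1&\to&X_2&\to&\cdots&\to&X_n&\to&R
\end{array}
$$

with binary decisions $D_i$ and one value variable $R$, which pays 1 if $X_n=1$ and 0 otherwise. This diagram is singly connected. Its moral graph is a chain of triangles with a pendant edge, so its treewidth is two.

**Theorem 2** ([12, Theorem 4]). *It is NP-complete to decide whether $\mathrm{MEU}>k$, given a rational $k$ and a singly connected LIMID of treewidth two with at most three states per variable.*

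*Proof.* A strategy is a certificate of polynomial size, and variable elimination evaluates it in polynomial time. (This is standard, and is also shown at the end of Section 4.)

For hardness we use the NP-complete *partition* problem [6]: given positive integers $a_1,\dots,a_n$ with sum $A$, do some of them add up to $A/2$? Let $A_i=a_1+\dots+a_i$, with $A_0=0$, and take the LIMID of Example 1 with

$$
t_i=\frac{a_i}{A_i},\qquad k=\frac12-\frac1{2A^2}.
$$

These data are rational and computable in polynomial time.

Fix a strategy $s=(d_1,\dots,d_n)$, and let $q_i$ be the probability that a given ball is black after turn $i$. Then $q_i=(1-t_i)q_{i-1}+t_id_i$, that is,

$$
A_iq_i=A_{i-1}q_{i-1}+a_id_i. \tag{1}
$$

Hence $q_n=S/A$, where $S=\sum_i a_id_i$. The two balls are independent, so

$$
\mathrm E_s=2q_n(1-q_n)=\frac12-\frac{(2S-A)^2}{2A^2}. \tag{2}
$$

Since $2S-A$ is an integer, $\mathrm E_s>k$ if and only if $S=A/2$. ∎

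When the number of states is unbounded, the same graph gives inapproximability. Let $\theta$ denote the total number of entries in the probability and utility tables.

**Theorem 3** (cf. [12, Theorem 6]). *Let $\rho$ be a constant, or let $\rho=2^{\theta^\gamma}$ for a fixed $0<\gamma<1$. Unless P=NP, no polynomial time algorithm finds a strategy with $\rho\,\mathrm E_s\ge\mathrm{MEU}$ in every singly connected LIMID of treewidth two.*

The proof is given in the appendix. The statement in [12] mentions all ratios below $2^\theta$, but the reduction there is polynomial only for fixed $\gamma$, and it establishes the range stated above. The distinction matters, since Proposition 7 achieves the ratio $2^{\theta-1}$ in polynomial time.

## 3 Solving LIMIDs Exactly

Let $\tau$ be a formal symbol with $\tau^2=0$. A *valuation* is a table with entries $p+u\tau$, where $p,u\ge0$, indexed by the configurations of a set of variables called its *scope*. Valuations are multiplied and summed like ordinary tables. Since

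$$(p+u\tau)(p'+u'\tau)=pp'+(pu'+p'u)\tau,$$

these operations are the combination and marginalization of pairs $(p,u)$ in [12]. For valuations of equal scope, $\phi\le\psi$ means that the inequality holds for both coefficients of every entry.

A *pool* is a finite list of nonempty finite sets of valuations, where the members of each set share a scope. A *selection* takes one valuation from each set. Its *total* is the product of the selected valuations, summed over all variables in their scopes. The *worth* of a pool is the largest $\tau$-coefficient of a total.

The *initial pool* has one set for each node: $\{p_C\}$ for a chance variable, $\{1+u_V\tau\}$ for a value variable, and the set of all policies $p_D$ for a decision. Its selections correspond to strategies, and the total for $s$ is

$$
\sum_{\mathcal C\cup\mathcal D}\ \prod_{X\in\mathcal C\cup\mathcal D}p_X\prod_{V\in\mathcal V}(1+u_V\tau)=1+\mathrm E_s\tau .
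$$

So its worth is MEU. We allow three operations on a pool.

1. *Merging:* replace two sets $\Psi,\Psi'$ by $\{\phi\phi':\phi\in\Psi,\ \phi'\in\Psi'\}$.
2. *Summing out:* if a variable lies in the scope of only one set, sum it out of every member of that set.
3. *Pruning with factor $\alpha\ge1$:* replace a set $\Psi$ by a subset that contains, for each $\phi\in\Psi$, some $\psi$ with $\phi\le\alpha\psi$.

**Lemma 4.** *Apply any sequence of these operations to the initial pool, and let $\beta$ be the product of the pruning factors. Then every total equals $1+\mathrm E_s\tau$ for some strategy $s$, and the worth is at least $\mathrm{MEU}/\beta$.*

*Proof.* Merging and summing out leave the set of totals unchanged, by associativity and distributivity. Pruning can only shrink it. This proves the first claim.

For the second claim, consider one pruning of a set $\Psi$ with factor $\alpha$. Take a selection that attains the worth just before the pruning, and let $\phi$ be its member in $\Psi$. With the other members fixed, the $\tau$-coefficient of the total is a linear form in the coefficients of $\phi$, with nonnegative weights. Replace $\phi$ by a surviving $\psi\ge\phi/\alpha$. The form retains at least $1/\alpha$ of its value, and hence so does the worth. ∎

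To recover the strategy behind a total, tag each valuation with the policies from which it was built, keeping any one tag when two valuations coincide.

The algorithm LVE of [12] starts from the initial pool and visits the variables of $\mathcal C\cup\mathcal D$ in a given order. For each variable $X$ it merges, two at a time, the sets whose scope contains $X$. It then sums out $X$ and keeps only the $\le$-maximal members of the resulting set. After this loop all scopes are empty. The algorithm merges the remaining sets and returns the largest $\tau$-coefficient, which is the worth of the pool.

**Theorem 5** ([12, Theorem 19]). *For every LIMID and every elimination order, LVE returns* MEU.

*Proof.* Every member of a finite set lies below a maximal member, so keeping the maximal members is a pruning with factor 1. Apply Lemma 4 with $\beta=1$. ∎

## 4 An FPTAS for Bounded LIMIDs

An FPTAS takes a LIMID and a rational $\epsilon>0$, and finds a strategy with $(1+\epsilon)\mathrm E_s\ge\mathrm{MEU}$ in time polynomial in the input length and $1/\epsilon$. We may assume $\epsilon\le2$. Let $\alpha=1+\epsilon/(2m)$.

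The *signature* of a valuation is obtained by replacing each positive coefficient $z$ by $\lfloor\log_\alpha z\rfloor$ and each zero by a special symbol. Valuations with the same scope and signature satisfy $\phi\le\alpha\psi$. Keeping one valuation of each signature is therefore a pruning with factor $\alpha$. The algorithm $\epsilon$-LVE of [12] is LVE with this pruning performed after every merge in the loop.

Fix bounds $w$ on the treewidth and $\kappa$ on the number of states. For fixed $w$, a tree decomposition of width at most $w$ can be found in linear time when one exists [1]. It provides an elimination order in which every scope that arises has at most $w+1$ variables. We use such an order.

**Theorem 6** ([12, Theorem 31]). *For fixed $w$ and $\kappa$, $\epsilon$-LVE is an FPTAS.*

*Proof.* The pool starts with $m$ sets, so there are fewer than $m$ merges. By Lemma 4, the output is the expected utility of a strategy and is at least $\mathrm{MEU}/\alpha^m$. Moreover $\alpha^m\le e^{\epsilon/2}\le1+\epsilon$. The last inequality holds at $\epsilon=0$ and $\epsilon=2$, and in between by convexity.

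It remains to bound the running time. Let $b$ be the bit length of $\mathcal L$, and let $Q\le2^b$ be the product of the denominators of all its table entries. Every coefficient computed is a sum of at most $m\kappa^m$ products, each using at most one entry of each table. It is thus an integer multiple of $1/Q$ in $[0,m\kappa^m]$. In particular it has $O(b)$ bits, and if it is positive, its binary logarithm has absolute value $O(b)$.

Since $\log_2\alpha\ge\epsilon/(2m)$, each position of a signature takes at most $L=O(bm/\epsilon)$ values. The right value is found by comparison with $O(L)$ powers of $\alpha$, all of polynomial bit length. A valuation has at most $2\kappa^{w+1}$ coefficients, so at most $L^{2\kappa^{w+1}}$ valuations survive a pruning by signature. The initial sets have at most $\kappa^{\kappa^w}$ members. Each merge in the loop therefore combines two sets of polynomial size, and the loop takes polynomial time.

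After the loop, each valuation is a single expression $p+u\tau$. By Lemma 4, the constant terms in any selection multiply to 1. Varying one member of a selection shows that all members of a set have the same constant term. Each remaining set is either an initial singleton or consists of maximal members only, so it is a singleton. The final merges thus take polynomial time too. ∎

To evaluate a given strategy, start LVE with only the prescribed policy in each decision's set. All sets are then singletons throughout, and the bound on bit lengths above gives polynomial time. This is the fact used for membership in NP in Theorem 2.

## 5 Related Work

The closest argument to our proof of Theorem 2 is the original one [12], from which we keep the graph, the partition problem and the image of an urn. That proof builds on de Campos's treatment of MAP inference [3]. It uses an absorbing chain with survival probabilities $2^{-2a_i/A}$, rounds both these probabilities and the threshold, and controls the errors through two analytic lemmas [12, Lemmas 32 and 33]. Equations (1) and (2) replace all of this.

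Later reductions for the same kind of chain also need numerical approximation. The version for credal networks [11] keeps the exponentials and adds a lemma on computable numbers. Jantsch, Piribauer and Baier [8] prove hardness for chains of nonnegative $3\times3$ matrices by approximating plane rotations with rational matrices and then adding a dimension. Mauá, de Campos and Zaffalon [14] treat singly connected diagrams with binary variables, which are tractable with one value variable and hard with many. We do not reprove those results.

Rounding can also be avoided by starting from a multiplicative problem such as subset product [6] or product partition [15]. Raskin and Sankur [19] use product partition for Markov decision processes with two environments. That route moves part of the work into the prime-number encoding behind the hardness of those problems. Our reduction starts from ordinary partition and needs no such encoding.

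The ingredients of Example 1 are classical. The probabilities $a_i/A_i$ are those of weighted reservoir sampling [2], and passing from two balls to their count is lumping of a Markov chain [9]. We are not aware of an earlier use of their combination for this problem.

The algorithms of Sections 3 and 4, and the idea of counting signatures, are due to [12]. Geometric bucketing is standard in multiobjective approximation [17], and the arithmetic of $p+u\tau$ is known as the expectation semiring [5]. Lemma 4 takes the place of the algebraic axioms, the distributivity of maximality, and the inductions on coverings in [12, Propositions 10 and 14, Lemmas 29, 30, 35 and 36]. A later proof of the FPTAS [13] first transforms the diagram into one with a single value variable, controlling the treewidth by an Euler tour, and then argues by induction over a tree decomposition. We need neither step.

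The proof of Theorem 3 uses known ideas. Testing a random clause along an unobserved chain goes back to Papadimitriou and Tsitsiklis [16], and amplification by repetition to Park and Darwiche [18], whom [12] follows. We only run the repetitions along one chain, which removes the auxiliary conjunction variables.

## 6 Conclusion

The hardness of bounded LIMIDs comes from two elementary facts: a controlled two-state chain can compute a weighted average, and two interchangeable copies of it fit into three states. Their approximability comes from the fact that expected utility is a nonnegative linear form in each intermediate table. With more colours, the urn game also shows that the degree of the polynomial in Theorem 6 cannot be made independent of the number of states unless FPT=W[1] (Proposition 8).

## Appendix A. Remaining Proof and Additional Results

*Proof of Theorem 3.* We reduce from the NP-complete problem CNF-SAT [6]. Take a formula with $n$ variables and $c$ clauses, and a positive integer $r$ to be chosen below. Use the graph of Example 1 with $ncr$ turns, grouped into $cr$ rounds of $n$ turns. The $i$th decision in a round assigns a truth value to the $i$th Boolean variable. The chance variables have states $0,1,\dots,c,\bot$, and $X_0=0$. One transition consists of the following two steps.

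1. If the turn opens a round, state 0 is replaced by a uniformly random element of $\{1,\dots,c\}$, and any other state is replaced by $\bot$.
2. If the state is now $j\in\{1,\dots,c\}$ and the current decision makes a literal of clause $j$ true, the state becomes 0. Otherwise it is unchanged.

The utility is 1 if the last state is 0, and is 0 otherwise.

The state $\bot$ is absorbing, so the utility is 1 exactly when every round satisfies the clause drawn at its start. Hence $\mathrm E_s$ is the product, over all rounds, of the fraction of clauses satisfied by that round's assignment. This can be computed in polynomial time. If the formula is satisfiable, then $\mathrm{MEU}=1$. Otherwise

$$\mathrm{MEU}\le(1-1/c)^{cr}\le e^{-r}<2^{-r}.$$

An algorithm with ratio $\rho\le2^r$ therefore decides satisfiability.

For constant $\rho$, a constant $r$ suffices. For $\rho=2^{\theta^\gamma}$, note that

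$$\theta=2(c+2)+2(c+2)^2ncr\le Kr,\qquad K=4nc(c+2)^2.$$

Take $r=K^h$ with $h=\lceil\gamma/(1-\gamma)\rceil$. Then $\theta^\gamma\le K^{(h+1)\gamma}\le r$. Since $h$ is constant, the diagram has polynomial size. ∎

The next result shows that Theorem 3 does not extend to all ratios below $2^\theta$.

**Proposition 7.** *For bounded treewidth and any number of states, a strategy with $2^{\theta-1}\mathrm E_s\ge\mathrm{MEU}$ can be found in polynomial time.*

*Proof.* We may assume $\mathcal V\neq\emptyset$. Let $\mu$ be the maximum of $u_V(x)\prod_{C\in\mathcal C}p_C(x)$ over all $V\in\mathcal V$ and all configurations $x$ of $\mathcal C\cup\mathcal D$. For bounded treewidth, max-product variable elimination finds a configuration maximizing a product of nonnegative tables in polynomial time [4]. Running it once for each $V$ gives a maximizer $x$. The strategy $s$ that always takes the decisions recorded in $x$ has $\mathrm E_s\ge\mu$.

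Under any strategy, the states of the chance variables determine all the decisions. Hence $\mathrm{MEU}\le\mu\,|\mathcal V|\prod_C|\Omega_C|$. Since $\theta\ge|\mathcal V|+\sum_C|\Omega_C|$ and $j\le2^{j-1}$ for every positive integer $j$, this is at most $2^{\theta-1}\mu$. ∎

**Proposition 8.** *Unless FPT=W[1], LIMIDs with at most $\kappa$ states per variable have no approximation scheme running in time $f(\kappa)(b/\epsilon)^{O(1)}$ with $f$ computable. This holds even for singly connected diagrams of treewidth two.*

*Proof.* Deciding whether items of positive integer sizes $a_1,\dots,a_n$, given in unary, fit into $h$ bins of integer capacity $B$ is W[1]-hard with parameter $h$ [7]. Apart from trivial cases, $2\le h\le n$ and $B\le\sum_ia_i\le hB$. Add items of size 1 until the total size is $A=hB$. This preserves the answer, and $A$ is polynomial in the input length.

Play the game of Example 1 with $h$ colours, one turn per item, and $t_i=a_i/A_i$. The state is the unordered pair of colours, so $\kappa=h(h+1)/2$. Let $S_j$ be the total size of the items whose player names colour $j$. As in (1), each ball ends with colour $j$ with probability $S_j/A$. Thus

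$$
\mathrm E_s=1-\sum_{j=1}^h\frac{S_j^2}{A^2}=1-\frac1h-\frac1{A^2}\sum_{j=1}^h(S_j-B)^2 .
$$

With $\epsilon=1/A^2$, the scheme returns a strategy with $\mathrm{MEU}-\mathrm E_s\le\epsilon\,\mathrm E_s<1/A^2$. If a packing exists, this forces $S_j=B$ for all $j$, so the returned strategy is a packing. ∎
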